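# The Price of Going High Level: Lower Bounds for the Symbolic ERV-Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete finite prefix for a safe high-level Petri net with finitely many colors can be built in two ways. One applies the algorithm of Esparza, Römer, and Vogler (ERV) to the represented P/T net, and the other applies its symbolic generalization by Würdemann, Chatain, Haar, and Panneke. The two results were stated to have the same depth. We refute this and study how much the symbolic algorithm can lose.

We construct nets with two colors whose low-level prefix has $O(n^2)$ nodes and depth 3 under every size-refining adequate order, while the symbolic prefix has depth at least $2^{n-1}$ under every adequate order. If transitions may have many input places, then no cut-off criterion avoids an exponential loss against the ERV-algorithm with a total order. For bit-vector colors and size-refining orders, reproducing the low-level prefix symbolically is PSPACE-hard, even when the whole symbolic unfolding has quadratically many events. For total orders, we prove upper bounds that nearly match the lower bounds on size. We also show that discarding events yields a complete symbolic prefix with no more events than the low-level prefix for a compatible order.

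**Keywords:** High-level Petri Nets, Symbolic Unfoldings, Complete Finite Prefixes, Lower Bounds

## Introduction

The *unfolding* of a P/T Petri net [1] describes its runs as partial orders. In [2], McMillan shows how to truncate it to a *complete finite prefix*. In [3], Esparza, Römer, and Vogler control the size of this prefix by *adequate orders*. Their procedure is the ERV-algorithm. Heljanko [4] reduces prefixes further by letting arbitrary configurations justify a cut-off. In [5], Khomenko, Koutny, and Vogler describe such prefixes independently of any algorithm.

A *high-level Petri net* can be analyzed through the P/T net it represents, called its *expansion*. Khomenko and Koutny unfold the expansion on the fly in [6]. The alternative is the *symbolic unfolding* of Chatain and Jard [7], in which one event stands for many low-level events. Chatain and Fabre relate the two unfoldings in [8].

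In [9], Würdemann, Chatain, Haar, and Panneke lift the ERV-algorithm to symbolic unfoldings. They give families on which the symbolic prefix is arbitrarily smaller than the low-level one. They also state [9, Sec. 3] that the two algorithms return prefixes of equal depth. Since the symbolic unfolding is a quotient of the low-level unfolding, one might expect that the symbolic algorithm never loses. We know of no earlier exponential separation in that direction.

In this paper, we prove three lower bounds.

- **The algorithm of [9].** One binary choice of a color can make the symbolic prefix exponentially deep under every adequate order, while the low-level prefix has depth 3 under every size-refining order (Sec. 2). For size-refining orders, an exponential gap persists if cut-offs may be justified by configurations of the prefix with any bounded number of maximal events.
- **Every cut-off criterion.** A transition with $d$ input places can force $n^d$ symbolic events where the ERV-algorithm with a total order needs at most $3dn+1$ (Sec. 3).
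- **Exact simulation.** For bit-vector colors and size-refining orders, it is PSPACE-hard to decide which symbolic events the low-level prefix uses (Sec. 4).

Sec. 5 gives upper bounds for total orders, together with a modified algorithm. The finiteness and completeness theorems for the algorithm of [9] are not affected by our examples.

The loss arises because a symbolic event is continued as soon as one of its instances reaches a new marking. All its other instances are then continued with it. A related issue occurs in contextual nets, where an event has several histories and cut-offs are attached to individual histories [10].

## 1. High-level Petri nets & their two prefixes

### 1.1. Symbolic and low-level unfoldings

A *net* $N$ is a finite safe high-level Petri net in the sense of [9], with finitely many colors, one initial marking, and no transition with an empty preset. Thus every reachable marking has at most one token on each place. A transition $t$ fires in a *mode* $\sigma$, an assignment of colors to its arc variables that satisfies its guard. These nets belong to the class treated in [9, Sec. 2].

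We write $P$, $T$, and $\mathcal R(N)$ for the places, transitions, and reachable markings. The expansion $\mathrm{Exp}(N)$ has a place for every pair of a place and a color, and a transition $t.\sigma$ for every mode $\sigma$ of $t$.

Events and configurations of the symbolic unfolding are called *symbolic* and are denoted by $e$ and $C$. Those of the unfolding of $\mathrm{Exp}(N)$ are called *low-level* and are denoted by $x$ and $c$. All configurations are finite.

A low-level configuration leads to one marking $\mathrm{mark}(c)$. A symbolic configuration *represents* a set $\mathcal M(C)$ of markings. If a firing sequence $\tau$ is enabled at $\mathrm{mark}(c)$, then $c\cdot\tau$ is the corresponding extension of $c$.

The *cone* $[e]$ consists of $e$ and its causal predecessors. The *width* of a configuration is its number of maximal events, so cones are the configurations of width 1. The *depth* of a prefix is the largest number of events in a causal chain.

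By [8, Sec. 4.1], quoted in [9, Sec. 3], expanding and unfolding the symbolic unfolding gives the low-level unfolding. We use this in the following form.

**Fact 1.1.** There is a map $\rho$ from low-level to symbolic events, sending an event labeled $t.\sigma$ to one labeled $t$, with the following properties.

1. It maps every low-level configuration $c$ isomorphically, with respect to causality, onto a symbolic configuration $\rho(c)$.
2. Every symbolic configuration $C$ is such an image, and $\mathcal M(C)=\{\mathrm{mark}(c)\mid\rho(c)=C\}$.
3. The configuration $\rho(c\cdot\tau)$ depends only on $\rho(c)$ and on the sequence of high-level transitions in $\tau$.

The last item uses safety: a cut has at most one condition for each place. We call $x$ an *instance* of $\rho(x)$, and $c$ an instance of $\rho(c)$.

A symbolic prefix is *complete* if every reachable marking is $\mathrm{mark}(c)$ for some $c$ such that the prefix contains $\rho(c)$, and also contains $\rho(c\cdot t.\sigma)$ for every enabled $t.\sigma$.

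### 1.2. Adequate orders and cut-off events

In this notation, the definition from [9, Sec. 2.1] reads as follows.

**Definition 1.2 (Adequate order).** A strict partial order $\prec$ on symbolic configurations is *adequate* if it is well-founded, contains strict inclusion, and satisfies
$$\rho(c_1)\prec\rho(c_2)\ \Longrightarrow\ \rho(c_1\cdot\tau)\prec\rho(c_2\cdot\tau)$$
whenever $\mathrm{mark}(c_1)=\mathrm{mark}(c_2)$ enables $\tau$. It is *size-refining* if $|C_1|<|C_2|$ implies $C_1\prec C_2$.

Low-level adequate orders, denoted by $\lhd$, are defined in the same way without $\rho$. The orders of [2, 3] and their symbolic versions in [9] are all size-refining. From now on, *order* means adequate order.

**Definition 1.3 (Prefix of width $w$).** Let $w\in\{1,2,\dots,\infty\}$. The prefix $\mathit{Fin}_w(N,\prec)$ and its cut-off events are defined by induction along $\prec$.

- An event belongs to the prefix if all its strict predecessors belong to it and are not cut-offs.
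- An event $e$ of the prefix is a *cut-off* if every $M\in\mathcal M([e])$ is represented by a configuration $C\prec[e]$ of the prefix with width at most $w$. We call $C$ a *companion* for $M$.

Algorithm 1 of [9] returns $\mathit{Fin}_1$, and its variant with the *cut-off\** criterion [9, Sec. 4.3] returns $\mathit{Fin}_\infty$. Indeed, the algorithm always picks a minimal possible extension. Hence all events of the final prefix with a cone below $[e]$ are present when $e$ is tested. This inductive style of definition is taken from [5].

The same definition for $\mathrm{Exp}(N)$, with $w=1$, gives the result $\mathit{fin}(N,\lhd)$ of the original ERV-algorithm. Whether the empty configuration is admitted as a companion for $w=1$ has no effect on our results.

Call a low-level event $x$ *$w$-unique* if $[x]$ is the only low-level configuration of width at most $w$ with marking $\mathrm{mark}([x])$.

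**Lemma 1.4.** If $x$ is $w$-unique, then $\rho(x)$ is not a cut-off of $\mathit{Fin}_w$, and $x$ is not a cut-off of $\mathit{fin}$, under any order.

*Proof.* A symbolic companion for $\mathrm{mark}([x])$ has an instance with this marking and width at most $w$. That instance is $[x]$. The companion is therefore $[\rho(x)]$, which is not below itself. The low-level claim is immediate. ∎

The following bound limits the possible loss.

**Proposition 1.5.** Suppose $\mathit{fin}(N,\lhd)$ has $L$ events and $\prec$ is total. Then $\mathit{Fin}_1(N,\prec)$ has at most $\min\{2^L,(L+2)^{|P|}\}$ non-cut-off events.

*Proof.* By [9, Sec. 2.2], there are at most $|\mathcal R(N)|$ such events. Every reachable marking is the marking of a configuration of $\mathit{fin}$, which gives $2^L$. In such a marking, a place is empty, holds its initial token, or holds the token put there by one of the $L$ events. This gives the second bound. ∎

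## 2. Symbolic prefixes versus low-level prefixes

### 2.1. A first example

The net $A_k$ has colors $0,1$ and places $p,u_1,\dots,u_k,q_1,\dots,q_k$. Initially, $p$ and all $u_i$ hold color 0. For each $i$ there are two transitions.

- Transition $f_i$ moves the token from $u_i$ to $q_i$.
- Transition $t_i$ takes color 0 from $p$ and $q_i$, returns 0 to $q_i$, and puts either color on $p$.

Thus $t_i$ either changes nothing or disables all the $t_j$ forever.

**Proposition 2.1.** For every $k\ge1$ and all orders $\lhd$ and $\prec$, the prefix $\mathit{fin}(A_k,\lhd)$ has at most $3k$ events, while $\mathit{Fin}_1(A_k,\prec)$ has at least $2^k$ non-cut-off events.

*Proof.* Each $f_i$ labels one event on either level. There are $2k$ low-level events that consume the initial token on $p$. Those that put 1 on $p$ have no successor. One that puts 0 on $p$ has the same cone marking as its predecessor $f_i$, and is a cut-off. This proves the first claim.

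The symbolic $t$-events correspond to the nonempty words $\alpha$ over $\{1,\dots,k\}$. The event $e_\alpha$ ends the run that fires the $t_i$ in the order given by $\alpha$, with the $f_i$ inserted where needed.

Let $M_S^y$ be the marking with color $y$ on $p$, a token on $q_i$ for $i\in S$, and a token on $u_i$ for $i\notin S$. If $S$ is the set of letters of $\alpha$, then
$$\mathcal M([e_\alpha])=\{M_S^0,M_S^1\}.$$

The event $f_i$ is not a cut-off, since every configuration representing its marking contains it. Fix $S\neq\emptyset$, and choose $\alpha$ with letter set $S$ such that $[e_\alpha]$ is minimal.

Suppose that $\alpha=\alpha'\gamma$ and that $e_{\alpha'}$ is a cut-off. Let $S'$ be the letter set of $\alpha'$. A companion for $M^1_{S'}$ is a cone $[e_{\alpha''}]\prec[e_{\alpha'}]$, where $\alpha''$ also has letter set $S'$. Both cones represent $M^0_{S'}$, so adequacy gives $[e_{\alpha''\gamma}]\prec[e_\alpha]$. This contradicts minimality.

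Hence $e_\alpha$ is a non-cut-off event of the prefix. Counting these events and the $f_i$ gives $2^k-1+k\ge 2^k$. ∎

The bound $2^L$ in Proposition 1.5 is therefore optimal up to a constant factor in the exponent.

The example also shows the mechanism. Color 1 keeps each $e_i$ from being a cut-off, and the instance with color 0 is then continued. The continuation collects independent events into one cone. Its markings already occur in the low-level prefix, but only at configurations that are not cones.

### 2.2. Depth three versus exponential depth

We now use this mechanism to make the symbolic algorithm follow a long computation that the low-level algorithm abandons after one step.

Fix $n,m\ge2$ and $1\le r<n$. The P/T net $X_{n,m,r}$ models a controller with $n$ cells. The controller has three kinds of states:

- *sweep states* $a_1,\dots,a_n$;
- *counting states* $b_2,\dots,b_{n+1}$;
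- *scout states* $a'_1,\dots,a'_{r+1}$.

We also write $a_{n+1}$ for $b_2$. There is a place for every state and a place $(i,v)$ for $1\le i\le n$ and $v\in\{\square,0,\dots,m-1\}$, where $\square$ means *blank*. Initially, only one further place $\iota$ is marked. The transitions are as follows.

| Transition | Consumes | Produces | Range |
|---|---|---|---|
| $\mathit{start}_q$ | $\iota$ | $q,(1,\square),\dots,(n,\square)$ | $q$ a non-scout state, or $q=a'_1$ |
| $\mathit{set}_{i,v}$ | $(i,\square)$ | $(i,v)$ | $1\le i\le n$, $0\le v<m$ |
| $\mathit{sweep}_i$ | $a_i,(i,0)$ | $a_{i+1},(i,0)$ | $1\le i\le n$ |
| $\mathit{scout}_i$ | $a'_i,(i,0)$ | $a'_{i+1},(i,0)$ | $1\le i\le r$ |
| $\mathit{inc}_{i,v}$ | $b_i,(i,v)$ | $b_2,(i,v+1)$ | $2\le i\le n$, $0\le v<m-1$ |
| $\mathit{carry}_i$ | $b_i,(i,m-1)$ | $b_{i+1},(i,0)$ | $2\le i\le n$ |

Events from the last four rows are called *steps*. A nonempty configuration contains exactly one start event and at most one set event per cell. Its steps form a causal chain. A step is *first* if no step precedes it. A start event other than $\mathit{start}_{a_1}$ and $\mathit{start}_{a'_1}$ is called *foreign*.

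After $\mathit{start}_{a_1}$, the steps are uniquely determined. The controller checks that all cells have been set to 0. It then counts in base $m$ on cells $2,\dots,n$, and stops in $b_{n+1}$ when the counter overflows. Denote these steps by
$$g_1<g_2<\dots<g_\ell,\qquad \ell\ge m^{n-1},$$
and let $M_j=\mathrm{mark}([g_j])$. Exactly the first $\min(j,n)$ cells are non-blank in $M_j$.

**Lemma 2.2.**

1. All start events, all set events after $\mathit{start}_{a_1}$, and all scout steps are $\infty$-unique.
2. A configuration with marking $M_j$ either equals $[g_j]$ or has a foreign start.
3. For $j\ge2$, the event $g_j$ is 1-unique.

*Proof.* A cell never becomes blank again, so the marking tells which cells have been set.

(1) A configuration with all cells blank consists of a start event, which is identified by the state. No step produces $a_1$. Hence a configuration with state $a_1$ consists of $\mathit{start}_{a_1}$ and set events, and is determined by its marking.

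A configuration with state $a'_{j+1}$ begins with $\mathit{start}_{a'_1}$ and has exactly the steps $\mathit{scout}_1,\dots,\mathit{scout}_j$. These change no cell, so this configuration is also determined by its marking.

(2) Let $c$ have marking $M_j$ and no foreign start. Its state is not a scout state. Thus $c$ begins with $\mathit{start}_{a_1}$, and its steps are $g_1,\dots,g_{j'}$ for some $j'\ge0$.

If $\min(j,j')<n$, then the common state is a sweep state, which determines $j=j'$. Otherwise $c=[g_{j'}]$. The counting run is deterministic and stops, so it repeats no marking, and again $j=j'$. Finally, $c$ and $[g_j]$ set the same cells. Hence $c=[g_j]$.

(3) Let $c$ be a cone with marking $M_j$, where $j\ge2$. It sets cells 1 and 2. The set event for cell 1 cannot be its maximal event, since that event's cone leaves cell 2 blank. Hence a step of $c$ uses cell 1.

This step is $\mathit{sweep}_1$ or $\mathit{scout}_1$. Its input state is produced only by a start event, so the start of $c$ is not foreign. Now (2) applies. ∎

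To obtain a high-level net, we let the scout share its transitions with the beginning of the long run.

**Definition 2.3 (Folding).** A net $N$ is a *folding* of $X_{n,m,r}$ if $\mathrm{Exp}(N)$ equals $X_{n,m,r}$, up to names, never-marked places, and never-enabled transitions, and if the following hold.

- **(F1)** $\mathit{start}_{a_1}$ and $\mathit{start}_{a'_1}$ are modes of one transition, which has no foreign start as a mode.
- **(F2)** For each $i\le r$, $\mathit{sweep}_i$ and $\mathit{scout}_i$ are modes of one transition.

**Theorem 2.4.** Let $N$ be a folding of $X_{n,m,r}$.

- **(a)** For every size-refining $\lhd$, the prefix $\mathit{fin}(N,\lhd)$ has $O(n^2m)$ nodes and depth $r+2$.
- **(b)** For every $\prec$, the prefix $\mathit{Fin}_1(N,\prec)$ contains a causal chain of $m^{n-1}$ non-cut-off events.
- **(c)** For every size-refining $\prec$ and every $w\le r$, so does $\mathit{Fin}_w(N,\prec)$.

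The foreign starts supply the companions that stop the low-level algorithm. The scout carries the symbolic algorithm past this point. From then on, the markings of the long run have no companion of small width.

*Proof.* (a) By Lemmas 1.4 and 2.2, no start event is a cut-off, so all set events belong to the prefix. The cone of a set event is the only configuration of size at most 2 with its marking. Hence no set event is a cut-off either.

Consider a first step that is not a scout step. Its cone has three events. Its marking has a non-scout state $q$, some value $v$ in one cell $i$, and all other cells blank. This is also the marking of the two-event cone
$$\{\mathit{start}_q,\mathit{set}_{i,v}\}.\tag{$*$}$$
The step is therefore a cut-off.

The prefix thus consists of $2n+1$ start events, $(2n+1)nm$ set events, at most $2nm$ non-scout first steps, and the $r$ scout steps. A start event has $n+1$ output conditions, and every other event has at most two. The last scout step has depth $r+2$, and every non-scout event has depth at most 3.

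(b) It suffices to show that no event of $\rho([g_\ell])$ is a cut-off. Induction along causality then puts all these events in the prefix.

For the start and set events, use Lemmas 1.4 and 2.2(1). For $j\le r$, compare the sequences
$$\mathit{start}_{a_1}\,\mathit{set}_{1,0}\,\mathit{sweep}_1\cdots\mathit{set}_{j,0}\,\mathit{sweep}_j,$$
$$\mathit{start}_{a'_1}\,\mathit{set}_{1,0}\,\mathit{scout}_1\cdots\mathit{set}_{j,0}\,\mathit{scout}_j.$$
By (F1) and (F2), they use the same high-level transitions. By Fact 1.1(3), the $j$-th scout step is an instance of $\rho(g_j)$, and this instance is $\infty$-unique. For $j>r$ we have $j\ge2$, and Lemma 2.2(3) applies.

(c) Only the events $\rho(g_j)$ with $j>r$ need a new argument. No image of a start event is a cut-off, so the images of all cones $(*)$ belong to $\mathit{Fin}_w$.

Let $x$ be a first step after a foreign start. By Fact 1.1(1) and (F1), every instance of $\rho(x)$ has depth 3 and follows a foreign start. Every instance is thus a non-scout first step, and its marking is represented by the image of a cone $(*)$. So $\rho(x)$ is a cut-off whenever it belongs to the prefix. Consequently, if an instance of a configuration of $\mathit{Fin}_w$ has a foreign start, then it contains at most one step.

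Suppose now that $\rho(g_j)$ is a cut-off, with $j>r$. A companion for $M_j$ has an instance $c\ne[g_j]$ with marking $M_j$ and width at most $w$. By Lemma 2.2(2), $c$ has a foreign start, so it contains at most one step.

However, $c$ has at least $r+1$ set events. Its step, if present, is maximal and follows only one of them. Hence $c$ has width at least $r+1>w$, a contradiction. ∎

The criterion of [9] can also be read as admitting companions from the whole unfolding. Proposition 2.1 and parts (a) and (b) hold under that reading with the same proofs. Part (c) uses that companions lie in the prefix.

### 2.3. Two foldings

**Example 2.5 (Two colors).** Take $m=2$. Merge $a_i$ and $a'_i$, for $i\le r+1$, into one place on which they appear as colors 0 and 1. Merge the pairs of transitions named in (F1) and (F2). All other places hold only color 0. The resulting folding $B_{n,r}$ has $O(n)$ places and transitions, and every transition has at most two input places.

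**Example 2.6 (Fixed structure).** Use the place $\iota$, one place for the controller, and one place per cell. States and cell contents are colors. One transition has the two modes in (F1), and another has all foreign starts as modes. Each cell has one transition for setting it and one for all steps that use it. The resulting folding $D_{n,m,r}$ has $n+2$ places and $2n+2$ transitions, independently of $m$.

Taking $r=1$ in Theorem 2.4 gives the following.

**Corollary 2.7.** Let the low-level order be size-refining and the symbolic order arbitrary.

1. For $B_{n,1}$, the low-level prefix has $O(n^2)$ nodes and depth 3. The prefix $\mathit{Fin}_1$ has depth at least $2^{n-1}$.
2. For $D_{n,m,1}$ with $n$ fixed and $m\to\infty$, the low-level prefix has $L=O(m)$ events and depth 3. The prefix $\mathit{Fin}_1$ has a chain of $\Omega(L^{|P|-3})$ non-cut-off events.

This refutes the equality of depths stated in [9, Sec. 3]. Item 2 also shows that the exponent $|P|$ in Proposition 1.5 is optimal up to an additive constant.

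In [9, Sec. 6.3], a net is called *mode-deterministic* if no reachable marking enables a transition in two modes. For such nets, the two unfoldings have the same structure. The net $B_{n,1}$ violates this property only at the initial marking, for one transition with two modes. The smallest possible violation therefore suffices for an exponential loss.

## 3. Insufficiency of every cut-off criterion

Theorem 2.4 leaves open whether a better criterion removes the loss. We now allow any criterion at all.

For a set $K$ of symbolic events, let $\beta_K$ be the prefix of all events with no strict predecessor in $K$. Every variant of the algorithm that changes only the order or the cut-off criterion returns some $\beta_K$. Keeping all extensions of cut-off-free configurations is also part of the strong completeness notion of [5].

For $d,n\ge2$, the net $J_{d,n}$ has colors $0,\dots,n$, a place $z_0$, and places $u_i,q_i,z_i$ for $1\le i\le d$. Initially, each $u_i$ holds color 0.

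- For $1\le j\le n$, transition $t_{i,j}$ takes the token from $u_i$ and puts either 0 or $j$ on $q_i$.
- Transition $h_i$ moves a nonzero color from $q_i$ to $z_i$.
- Transition $\mathit{join}$ takes 0 from every $q_i$ and puts 0 on $z_0$.

**Theorem 3.1.** For every total $\lhd$, the prefix $\mathit{fin}(J_{d,n},\lhd)$ has at most $3dn+1$ events. Every $\beta_K$ that represents all reachable markings of $J_{d,n}$ contains $n^d$ events labeled $\mathit{join}$.

*Proof.* There are $2dn$ low-level events for the $t_{i,j}$ and $dn$ for the $h_i$. For fixed $i$, the $n$ events that put 0 on $q_i$ have the same cone marking. Since the order is total, all but one of them are cut-offs. The prefix therefore contains at most one $\mathit{join}$ event.

Each $t_{i,j}$ labels a single symbolic event $e_{i,j}$. A marking with color $j$ on $z_i$ is represented only by configurations that contain a strict successor of $e_{i,j}$. Hence $e_{i,j}\notin K$ for all $i,j$.

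For each $(j_1,\dots,j_d)\in\{1,\dots,n\}^d$, there is a symbolic $\mathit{join}$ event whose strict predecessors are $e_{1,j_1},\dots,e_{d,j_d}$. All these events belong to $\beta_K$. ∎

With $n=2$, that is, with three colors, this compares $6d+1$ low-level events to $2^d$ symbolic ones.

## 4. Following the ERV-algorithm exactly

One could avoid all these losses by computing the image $\rho(\mathit{fin}(N,\lhd))$ of the low-level prefix. We show that this is hard even when the symbolic unfolding is small. In this section, colors are bit vectors and guards are propositional formulas. A symbolic event is given by a sequence of transitions that generates its cone.

**Theorem 4.1.** For every choice of size-refining orders $\lhd$, it is PSPACE-hard to decide whether a given symbolic event has an instance in $\mathit{fin}(N,\lhd)$. This holds even if every transition has one input place and the whole symbolic unfolding has $O(|T|^2)$ events.

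An event survives if no companion is present, and the presence of a companion depends on the survival of earlier events. We use this dependence to evaluate nested negations.

*Proof.* Given a propositional formula $\psi$ in $n$ variables, define predicates $S_i$ on $\{0,1\}^i$ by
$$S_n=\psi,\qquad S_i(\xi)\iff\neg S_{i+1}(\xi0)\wedge\neg S_{i+1}(\xi1).$$
For even $n$, the statement $S_0$ is $\forall\xi_1\exists\xi_2\cdots\forall\xi_{n-1}\exists\xi_n\,\psi$. Deciding it is PSPACE-hard [11].

The net has places $s_0,\dots,s_{3n}$, places $p_0,\dots,p_n$, places $u_i,f_i$ for $0\le i<n$, and a place $z$. Place $p_i$ holds a string of $i$ bits, padded with zeros to length $n$. All other places hold only a fixed color. Initially, only $s_0$ is marked.

- For $1\le j\le3n$, $\mathit{delay}_j$ moves a token from $s_{j-1}$ to $s_j$.
- For $0\le i\le n$, $\mathit{guess}_i$ takes the token from $s_{3(n-i)}$, puts any $\xi\in\{0,1\}^i$ on $p_i$, and marks $f_i,\dots,f_{n-1}$. For $i=n$, its guard is $\psi(\xi)$.
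- For $0\le i<n$, $\mathit{drop}_i$ takes a string from $p_{i+1}$, puts its first $i$ bits on $p_i$, and marks $u_i$.
- For $0\le i<n$, $\mathit{flag}_i$ moves a token from $u_i$ to $f_i$.
- Transition $\mathit{goal}$ moves a token from $p_0$ to $z$.

At most one guess fires in a run, and the net is safe. Every transition has one input place, so every cone is a chain. Apart from chains of delays, each cone consists of delays followed by
$$\mathit{guess}_j\,\mathit{drop}_{j-1}\cdots\mathit{drop}_i\qquad(i\le j),$$
and possibly by one more event. That event is $\mathit{flag}_i$, which requires $i<j$, or $\mathit{goal}$, which requires $i=0$. This gives $O(n^2)$ symbolic events.

Let $x_i(\xi)$ be the low-level $\mathit{guess}_i$ event that chooses $\xi$. Delay events are $\infty$-unique, so all guess events belong to $\mathit{fin}$. We claim that
$$S_i(\xi)\iff x_i(\xi)\text{ exists and is not a cut-off}.$$

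We use downward induction. The event $x_n(\xi)$ exists exactly when $\psi(\xi)$ holds, and no other cone has its marking.

Let $i<n$. The cone $[x_i(\xi)]$ has size $3(n-i)+1$, and its marking has no token on any $u$-place. By the list above, the only other cones with this marking are those ending in
$$x_{i+1}(\xi b)\ \mathit{drop}_i\ \mathit{flag}_i,\qquad b\in\{0,1\}.$$
They have size $3(n-i)$. Thus $x_i(\xi)$ is a cut-off exactly when one of them belongs to $\mathit{fin}$. This requires some $x_{i+1}(\xi b)$ to exist and not be a cut-off.

Conversely, suppose such an event exists. Its $\mathit{drop}_i$ successor then belongs to $\mathit{fin}$. By the same list, the only cones with that successor's marking end in $x_{i+1}(\xi0)\,\mathit{drop}_i$ or $x_{i+1}(\xi1)\,\mathit{drop}_i$. A minimal one among those in $\mathit{fin}$ does not end in a cut-off. Its $\mathit{flag}_i$ successor therefore belongs to $\mathit{fin}$. Together with the induction hypothesis, this proves the claim.

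Hence the symbolic $\mathit{goal}$ event directly after $\mathit{guess}_0$ has an instance in $\mathit{fin}$ if and only if $S_0$ holds. ∎

In comparison, a symbolic cut-off test asks whether for every instance there is a companion instance with the same marking. For a polynomial-time order, this is a $\Pi_2^p$ question in the size of the net and the current prefix.

Unless PSPACE equals the polynomial hierarchy, no algorithm with an oracle from that hierarchy computes $\rho(\mathit{fin})$ in time polynomial in the sizes of the net and its symbolic unfolding.

## 5. Upper bounds

In this section, $\prec$ is a total symbolic order. A low-level order $\lhd$ is *compatible* with it if $\rho(c)\prec\rho(c')$ implies $c\lhd c'$.

A compatible total order always exists. Compare the images first, and break ties by the total order of [3]. Fact 1.1(3) shows that the result is adequate. If $\prec$ is size-refining, so is every compatible order.

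Fix a compatible $\lhd$. For a reachable marking $M$, let $\mu(M)$ be the least symbolic configuration that represents $M$. Call a low-level configuration $c$ *leading* if $\rho(c)=\mu(\mathrm{mark}(c))$. The next lemma adapts the minimality argument of [3, 5].

**Lemma 5.1.**

1. Every subconfiguration of a leading configuration is leading.
2. Every reachable marking is the marking of a leading configuration that consists of non-cut-off events of $\mathit{fin}(N,\lhd)$.

*Proof.* (1) Let $c=c_1\cdot\tau$. If $c_1$ is not leading, then some $c_2$ with the same marking satisfies $\rho(c_2)\prec\rho(c_1)$. Adequacy gives $\rho(c_2\cdot\tau)\prec\rho(c)$, so $c$ is not leading.

(2) Choose $c$ minimal under $\lhd$ with the given marking. By compatibility, $c$ is leading. Suppose it contains a cut-off $x$, with companion $c'$. Writing $c=[x]\cdot\tau$, we obtain $c'\cdot\tau\lhd c$ with the same marking, a contradiction. So $c$ contains no cut-off, and therefore lies in $\mathit{fin}$. ∎

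**Definition 5.2 (Lean prefix).** The prefix $\mathit{Lean}(N,\prec)$ has as its events all $\rho(x)$ such that $[x]\setminus\{x\}$ is leading.

By Lemma 5.1(1), this set is causally closed.

**Theorem 5.3.** Let $\prec$ be total, let $\lhd$ be compatible with it, and let $\mathit{fin}(N,\lhd)$ have $L$ events and depth $\delta$.

- **(a)** $\mathit{Fin}_\infty(N,\prec)$ has at most $L$ non-cut-off events and depth at most $\delta+1$. A transition with $d$ input places labels at most $(L+1)^d$ of its events.
- **(b)** $\mathit{Lean}(N,\prec)$ is complete, has at most $L$ events, and has depth at most $\delta$.

*Proof.* (a) If $x$ belongs to a leading configuration, then $[x]$ is leading, so $\rho(x)$ is not a cut-off. Hence every $\mu(M)$ lies in $\mathit{Fin}_\infty$ and is available as a companion.

A non-cut-off event $e$ must therefore satisfy $[e]=\mu(M)$ for some $M$. By Lemma 5.1(2), it has an instance in $\mathit{fin}$. This bounds the number of non-cut-off events by $L$ and their depth by $\delta$. Cut-offs add at most one to the depth.

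By safety, an event is determined by its label and by the producer of each input condition. Each producer is a non-cut-off event or the initial marking. This gives $(L+1)^d$.

(b) Let $c$ be a leading configuration with marking $M$. If $x$ belongs to $c$ or extends it, then $[x]\setminus\{x\}\subseteq c$. By Lemma 5.1(1), $\rho(x)$ belongs to $\mathit{Lean}$. This proves completeness.

Now let $[x]\setminus\{x\}$ be leading, with marking $M$, and choose $c$ for $M$ as in Lemma 5.1(2). Both configurations have image $\mu(M)$. The label of $x$ is enabled at $M$, so an event $x'$ of $\mathit{fin}$ with this label extends $c$. Fact 1.1(3) gives $\rho(x')=\rho(x)$. Thus every event of $\mathit{Lean}$ has an instance in $\mathit{fin}$, which yields both bounds. ∎

Part (a) shows that the exponent $d$ in Theorem 3.1 is optimal for compatible orders.

It also shows that the width in Theorem 2.4(c) is sharp when $r=n-1$. A configuration of $X_{n,m,r}$ has at most $n$ maximal events, so $\mathit{Fin}_n=\mathit{Fin}_\infty$. For $B_{n,n-1}$ and a total size-refining order, companions of width at most $n$ therefore leave $O(n^2)$ non-cut-off events. Companions of width at most $n-1$ leave at least $2^{n-1}$.

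The lean prefix can be constructed without expanding the net.

**Proposition 5.4.** Start from the initial conditions, and repeatedly pick the unexamined possible extension $e$ with the least cone. Add $e$ if it has an instance $x$ with
$$\mathrm{mark}([x]\setminus\{x\})\notin\bigcup_{C\prec[e]\setminus\{e\}}\mathcal M(C),$$
where $C$ ranges over configurations of the current prefix. Otherwise, discard $e$. This procedure terminates and returns $\mathit{Lean}(N,\prec)$.

*Proof.* Assume that all decisions before $e$ agree with $\mathit{Lean}$. Then every event of $\mathit{Lean}$ with a smaller cone has been added. Otherwise, a causally minimal missing event of this kind would be a smaller unexamined possible extension.

Every $\mu(M)$ lies in $\mathit{Lean}$, so every $\mu(M)\prec[e]$ lies in the current prefix. The test therefore says exactly that $[x]\setminus\{x\}$ is leading, and the decision on $e$ is correct.

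Finally, $\mathit{Lean}$ is finite and has finitely many possible extensions. The procedure thus stops, having added all its events. ∎

The test quantifies over the modes of the events involved. Its negation has the same $\forall\exists$ form as the cut-off\* test. The procedure escapes Theorem 3.1 because it may discard an event whose predecessors must all be continued.

## 6. Conclusions and outlook

The symbolic ERV-algorithm can return a prefix that is exponentially larger and deeper than the low-level one. In [9], the cut-off\* criterion is introduced for nets with infinitely many reachable markings. Our results give a reason to use it already with two colors. For total and compatible orders, it keeps the number of non-cut-off events within the size of the low-level prefix, which no fixed bound on the width of companions achieves. To obtain the same guarantee for all events, an algorithm must also discard events.

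Some questions remain. The exponent in the worst case for the cone criterion lies between $|P|-3$ and $|P|$. With two colors, we obtain $2^{\Omega(L)}$ events but only depth $2^{\Omega(\sqrt L)}$. Finally, Theorem 5.3(b) bounds the output and not the running time, since the procedure may examine many extensions that it discards. We have not evaluated it experimentally.
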